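# A Short Convergence Proof for the Adaptive Observer Based on DREM with Perturbation Annihilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the main theorem of Glushchenko and Lastochkin on adaptive reconstruction of the state and the unknown input of a nonlinear system. The perturbation, its derivative and the regressor are assumed bounded. A matching condition and the excitation, independence, identifiability and gain conditions of the parameter estimator are also assumed. The ultimate reconstruction errors then become arbitrarily small when both the observer gain $\mu$ and the estimator window $T$ are large. One shift of the observation error reduces the stability analysis to two applications of an elementary inequality. Neither the regressor nor the parameter estimate is differentiated, so one original hypothesis is dropped, and the gain enters the bounds with the optimal order $1/\mu$.

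## I. Introduction

Adaptive observers recover unmeasured states when some system parameters are unknown. They were introduced for linear systems in [1], given exponential convergence in [2], and extended to nonlinear systems in works such as [3]. Under an external perturbation the parameter estimates are generally biased. Sliding-mode terms were added in [4], [5] to reduce the resulting state error.

For systems without parametric uncertainty, M. Corless and J. Tu [6] reconstructed the state and a matched unknown input to any accuracy by high-gain output injection. A. Glushchenko and K. Lastochkin combined dynamic regressor extension and mixing (DREM) [7] with bias elimination [8] into an estimation law whose error is controlled by a window length $T$ [9]. In [10] they coupled this law with the observer of [6]. Their main result, Theorem 2 of [10], is that the state and perturbation errors can be made arbitrarily small. Their later paper [11] treats other estimation laws and another observer, and I know of no other proof of this theorem.

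The proof in [10] imports parametric convergence from [9]. It carries out one Lyapunov analysis for the state error and another for its derivative, tuning three auxiliary constants, and then recovers the perturbation error from the error equation. This route has one main difficulty:

**MD.** Once the error equation is differentiated, the derivative of the regressor must be bounded and the derivative of the parameter estimate must be small. The latter does not follow from smallness of the parametric error, so the estimator has to be analyzed a second time.

This note removes the difficulty. The state error is shifted by a multiple of $\delta/\mu$, where $\delta$ is the perturbation, so that *the perturbation error becomes a linear function of the shifted error*. Both errors then obey dissipative linear equations with small inputs. The shift adapts the familiar subtraction of a quasi-steady state in singular perturbation theory [12], although no theorem of that theory is needed. The required parametric bound is also proved in full.

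Section II states the problem, and Section III contains the whole proof. Section IV gives an example showing that $T$ must be allowed to grow and that the order $1/\mu$ is optimal.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\operatorname{adj}$ is the adjugate, and $\partial=d/dt$. The ultimate size of a signal is
$$\langle v\rangle:=\limsup_{t\to\infty}\|v(t)\|.$$

## II. Problem Statement

Let a given input $u$ generate a solution on $[t_0,\infty)$ of
$$\dot x=Ax+\psi(y,u)+G(y,u)\theta+D\delta,\qquad y=Cx. \tag{1}$$
Here $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The constant $\theta\in\mathbb R^q$ and the signal $\delta(t)\in\mathbb R^s$ are unknown, while $A,C,D,\psi,G$ are known.

**Assumption 1.** *$\|\delta(t)\|\le\delta_{\max}$ and $\|\dot\delta(t)\|\le\dot\delta_{\max}$ for all $t$.*

**Assumption 2.** *$D$ has full column rank, and for some $L$, $M$ and symmetric $P,Q>0$,*
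$$(A+LC)^\top P+P(A+LC)=-Q,\qquad D^\top P=MC. \tag{2}$$

**Assumption 3.** *$\|G(y(t),u(t))\|\le G_{\max}$ for all $t$.*

Write $\tilde x=\hat x-x$, $\tilde\delta=\hat\delta-\delta$ and $\tilde\theta=\hat\theta-\theta$ for the estimation errors. For prescribed $\varepsilon_x,\varepsilon_\delta>0$, the goal is
$$\langle\tilde x\rangle\le\varepsilon_x,\qquad\langle\tilde\delta\rangle\le\varepsilon_\delta. \tag{3}$$

These are the assumptions of [10] without its bound on $\dot G$. Positivity of $P,Q$ and the rank of $D$ are implicit there: the proof uses the former in its Lyapunov estimates and $D^\dagger D=I$ in its last step. The rank condition is unavoidable, since a component of $\delta$ in $\ker D$ has no effect on (1).

## III. Main Result

The observer under study is that of [10]:
$$
\begin{aligned}
\dot{\hat x}&=A\hat x+\psi(y,u)+G(y,u)\hat\theta+D\hat\delta+L(C\hat x-y),\\
\hat\delta&=-\mu M(C\hat x-y),\qquad\mu>0.
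\end{aligned} \tag{4}
$$
Subsection A defines $\hat\theta$ and bounds its error, and Subsection B establishes (3). Both use the following standard fact.

**Lemma.** *Let $\dot v=F(t)v+r$, where $v^\top F(t)v\le-a\|v\|^2$ for some $a>0$ and all large $t$. Then $\langle v\rangle\le\langle r\rangle/a$.*

*Proof.* For large $t$,
$$\tfrac{d}{dt}\|v\|^2\le-2a\|v\|^2+2\|v\|\|r\|\le-a\|v\|^2+\|r\|^2/a.$$
Integration gives $\langle v\rangle^2\le\langle r\rangle^2/a^2$. ∎

### A. Estimation of the unknown parameters

The estimation law of [9], [10] is recalled first. Choose $K$ so that $A_K=A-KC$ is Hurwitz, and let
$$\dot\chi=A_K\chi+Ky+\psi(y,u),\qquad\dot\Xi=A_K\Xi+G(y,u),\qquad\Xi(t_0)=0.$$
With $\mathcal L=[1\ \cdots\ 1]$, put
$$z=\mathcal L(y-C\chi),\qquad\varphi^\top=\mathcal LC\Xi,\qquad w=z-\varphi^\top\theta.$$
Then $w=\mathcal LCe$, where $e=x-\chi-\Xi\theta$ obeys $\dot e=A_Ke+D\delta$. Hence $\varphi$ and $w$ are bounded under Assumptions 1 and 3.

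Let $z_f,\varphi_f,w_f$ be the zero-state responses of the filter $\alpha/(\partial+\alpha)$, $\alpha>0$, to $z,\varphi,w$. Set
$$\phi=\begin{bmatrix}\varphi\\ \varphi_f\end{bmatrix},\qquad\Theta=\begin{bmatrix}\theta\\-\theta\end{bmatrix},\qquad f=w-w_f,$$
so that $z-z_f=\phi^\top\Theta+f$. Denote by $Y$, $\Phi$, $W$ the moving averages $\frac1T\int_{\max\{t_0,t-T\}}^t(\cdot)\,d\tau$ of $\phi(z-z_f)$, $\phi\phi^\top$, $\phi f$, respectively. Then
$$Y=\Phi\Theta+W. \tag{5}$$

The law uses known constant matrices $\mathcal L_1,\mathcal H\in\mathbb R^{2q\times2m}$ and $\mathcal L_2\in\mathbb R^{2q\times2(q-m)}$ with
$$\mathcal L_1\mathcal L_1^\top+\mathcal L_2\mathcal L_2^\top=I,\qquad\mathcal H^\top\Theta=0. \tag{6}$$
The matrix $\mathcal L_2^\top$ selects the entries of $\phi$ that are independent of the perturbation. Define the following polynomial functions of the entries of $\Phi$:
$$
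\begin{gathered}
B=\mathcal H^\top\operatorname{adj}(\Phi)\mathcal L_1,\qquad\mathcal M=\det B,\qquad\Omega=\mathcal M\Phi,\\
R=\mathcal MI-\mathcal L_1\operatorname{adj}(B)\mathcal H^\top\operatorname{adj}(\Phi).
\end{gathered} \tag{7}
$$
With $k,\gamma>0$ and $\mathcal L_0=[I_q\ \ 0]$, the estimate is generated by
$$\dot\Omega_f=k(\Omega-\Omega_f),\qquad\dot\lambda_f=k(RY-\lambda_f),\qquad\omega=\det\Omega_f, \tag{8}$$
$$\dot{\hat\kappa}=-\gamma\omega(\omega\hat\kappa-1)-\dot\omega\hat\kappa^2,\qquad\hat\theta=\hat\kappa\,\mathcal L_0\operatorname{adj}(\Omega_f)\lambda_f, \tag{9}$$
where $\Omega_f$ and $\lambda_f$ start at zero. The product $RY$ is the signal called $\lambda$ in [10].

**Theorem 1.** *Let $\varphi,w$ be bounded, and let $T$ range over an unbounded set of window lengths. Assume the following, with fixed $\underline\alpha,\overline\alpha,\underline\beta>0$ and with $T_f$, $\gamma$, $\eta$, $\hat\kappa(t_0)$ allowed to depend on $T$:*

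- **C1)** *$\underline\alpha I\le\Phi(t)\le\overline\alpha I$ for $t\ge T_f$;*
- **C2)** *$\rho(T):=\langle\mathcal L_2^\top W\rangle\to0$ as $T\to\infty$;*
- **C3)** *$|\mathcal M(t)|\ge\underline\beta$ for $t\ge T_f$;*
- **C4)** *$\hat\kappa$ is defined on $[t_0,\infty)$, and $\gamma\omega^3+\omega\dot\omega\hat\kappa+\dot\omega\ge\eta\omega>0$ for some $\eta>0$ and all $t\ge T_f$.*

*Let $\overline R$ be the maximum of $\|R\mathcal L_2\|$ over the compact set of symmetric matrices $0\le\Phi\le\overline\alpha I$. Then*
$$\langle\tilde\theta\rangle\le\varepsilon(T):=\frac{\overline R\,\rho(T)}{\underline\alpha\,\underline\beta},\qquad\lim_{T\to\infty}\varepsilon(T)=0. \tag{10}$$

*Proof.* Put $d=\lambda_f-\Omega_f\Theta$. By **C4**, $\Omega_f$ is invertible for $t\ge T_f$, and (9) reads
$$\hat\theta=\omega\hat\kappa\,\big(\theta+\mathcal L_0\Omega_f^{-1}d\big). \tag{11}$$
It remains to estimate $d$, $\Omega_f^{-1}$ and $\omega\hat\kappa$.

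Equations (6) and (7) give $R\mathcal L_1=0$ and $R\Phi\Theta=\Omega\Theta$. By (5) and (8), therefore, $\dot d=-kd+kR\mathcal L_2\mathcal L_2^\top W$. The Lemma yields $\langle d\rangle\le\overline R\rho(T)$.

By **C3**, the continuous function $\mathcal M$ has a constant sign $\sigma$ for $t\ge T_f$. By **C1** and **C3**, $\Omega$ is then bounded and $\sigma\Omega\ge\underline\alpha\,\underline\beta I$. The formula
$$\Omega_f(t)=e^{-k(t-T_f)}\Omega_f(T_f)+\int_{T_f}^tke^{-k(t-\tau)}\Omega(\tau)\,d\tau$$
shows that the symmetric matrix $\Omega_f$ is bounded and $\sigma\Omega_f\ge(\underline\alpha\,\underline\beta-o(1))I$. Thus $\omega$ is bounded and $\langle\Omega_f^{-1}\rangle\le1/(\underline\alpha\,\underline\beta)$.

Finally, by (9), $\tilde\kappa=\hat\kappa-1/\omega$ satisfies
$$\dot{\tilde\kappa}=-\big(\gamma\omega^2+\dot\omega\hat\kappa+\dot\omega/\omega\big)\tilde\kappa.$$
The bracket is at least $\eta$ by **C4**. So $\tilde\kappa\to0$ and $\omega\hat\kappa=1+\omega\tilde\kappa\to1$. Now (11) and **C2** give (10). ∎

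Theorem 1 is due to [9], and no novelty is claimed for its ingredients. The annihilation identity is equation (17) of [9], the matrix $R$ appears in equation (14) of [11], and the equation for $\tilde\kappa$ follows Appendix A of [9].

Conditions **C1**–**C4** are those of [10], with the dependence on $T$ made explicit. The independence condition is written there without a quantifier on $t$. For fixed $t$ it would hold for all signals, because the integral in $W$ stops changing once $T>t-t_0$. Its uniform-in-$t$ meaning, specified in Definition 3 of [11], implies **C2**. The constants in **C1** and **C3** are held fixed as $T$ grows, as the hypotheses of [11] also ensure. The inequality in (10) itself holds for any single window satisfying **C1**, **C3** and **C4**. The further requirements of [10] that $T_f\le T$ and that $|\mathcal M|$ have a prescribed upper bound are not needed.

### B. Stability analysis

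The next statement contains Theorem 2 of [10]. The requirement $T\ge T^*$ is imposed there inside the proof rather than in the statement. Section IV shows that it cannot be omitted.

**Theorem 2.** *Under Assumptions 1–3 and conditions **C1**–**C4**, for every $\mu>0$ and every $\hat x(t_0)$,*
$$\langle\tilde x\rangle+\langle\tilde\delta\rangle\le c\left(G_{\max}\,\varepsilon(T)+\frac{\delta_{\max}+\dot\delta_{\max}}{\mu}\right), \tag{12}$$
*where $c$ depends only on $A+LC$, $D$ and $P$. Consequently, for any $\varepsilon_x,\varepsilon_\delta>0$ there are $T^*,\mu^*>0$ such that (3) holds for all admissible $T\ge T^*$ and all $\mu\ge\mu^*$.*

*Proof.* By (1), (2) and (4),
$$\dot{\tilde x}=(A+LC)\tilde x+G\tilde\theta+D\tilde\delta,\qquad\tilde\delta=-\mu D^\top P\tilde x-\delta. \tag{13}$$
Put $\bar A=P^{1/2}(A+LC)P^{-1/2}$ and $\bar D=P^{1/2}D$. Assumption 2 provides $a,b>0$ with
$$\bar A+\bar A^\top=-P^{-1/2}QP^{-1/2}\le-2aI,\qquad\bar D^\top\bar D\ge bI.$$
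Let $E=\bar D(\bar D^\top\bar D)^{-1}$, so that $\bar D^\top E=I$, and introduce the shifted error
$$\xi=P^{1/2}\tilde x+\mu^{-1}E\delta. \tag{14}$$
Then (13) becomes
$$\dot\xi=\bar A\xi+\bar D\tilde\delta+r,\qquad\tilde\delta=-\mu\bar D^\top\xi, \tag{15}$$
where
$$r=P^{1/2}G\tilde\theta+\mu^{-1}(E\dot\delta-\bar AE\delta).$$
Substitute the second relation of (15) into the first. Separately, multiply the first by $-\mu\bar D^\top$. The results are
$$\dot\xi=(\bar A-\mu\bar D\bar D^\top)\xi+r,\qquad\dot{\tilde\delta}=-\mu\bar D^\top\bar D\,\tilde\delta-\mu\bar D^\top(\bar A\xi+r).$$
The Lemma applies to these equations with rates $a$ and $\mu b$, respectively. In the second, $\mu$ cancels. Hence
$$\langle\xi\rangle\le\frac{\langle r\rangle}{a},\qquad\langle\tilde\delta\rangle\le\frac{\|\bar D\|}{b}\left(1+\frac{\|\bar A\|}{a}\right)\langle r\rangle. \tag{16}$$
By (10) and Assumptions 1 and 3, both $\langle r\rangle$ and $\langle\mu^{-1}E\delta\rangle$ are at most a constant times the bracket in (12). So (14) and (16) imply (12). Its right-hand side tends to zero as $T,\mu\to\infty$, which proves the last assertion. ∎

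## IV. Analytical Example

This section is not used in the proof. It shows that the hypotheses can be met and that both $T$ and $\mu$ must grow. Consider
$$
\begin{gathered}
\dot x=-x+u^\top\theta+\delta,\qquad y=x,\qquad\delta=\sin\nu t,\quad\nu=\sqrt2,\\
u=(\partial+1)^2\,[\sin t,\ \ \cos t+\sin2t]^\top.
\end{gathered}
$$
Take $K=L=0$, $P=M=\alpha=k=1$, $Q=2$ and $T\in\{2\pi,4\pi,\dots\}$. Let $\mathcal H^\top=[I_2\ \ I_2]$. Let $\mathcal L_1^\top$ select entries 2 and 4, and let $\mathcal L_2^\top$ select entries 1 and 3. Assumptions 1–3 clearly hold. Below, $\simeq$ means equality up to a term vanishing as $t\to\infty$.

*Conditions C1–C3.* The filters give
$$\varphi_f\simeq[\sin t,\ \ \cos t+\sin2t]^\top,\qquad\varphi-\varphi_f\simeq[\cos t,\ \ 2\cos2t-\sin t]^\top.$$
These four functions are linearly independent and $2\pi$-periodic. So $\Phi$ tends to a matrix $\Phi_\infty>0$ independent of $T$, which gives **C1**. The signal $f$ is asymptotically a nonzero sinusoid of frequency $\nu\ne1$. Hence $\rho(T)=O(1/T)$, which gives **C2**.

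The columns of $J=[I_2\ \ {-I_2}]^\top$ span $\ker\mathcal H^\top$, and
$$Z:=\mathcal L_2^\top\Phi_\infty J=\frac12\begin{bmatrix}1&-1\\0&-1\end{bmatrix}.$$
If $\mathcal H^\top\Phi_\infty^{-1}\mathcal L_1v=0$, then $\mathcal L_1v=\Phi_\infty Jh$ for some $h$. This forces $Zh=0$, so $h=0$ and $v=0$. Thus $\mathcal M\to\mathcal M_\infty\ne0$, which gives **C3**.

*Condition C4.* Here $\omega\to\mathcal M_\infty^4\det\Phi_\infty>0$ and $\dot\omega\to0$. Fix $t_1$ with $\omega>0$ on $[t_1,\infty)$. For $\gamma=0$ and small $\hat\kappa(t_0)=\kappa_0>0$, the solution of (9) on $[t_0,t_1]$ is $\kappa_0/(1+\kappa_0\omega)$, so $0<\hat\kappa<1/\omega$ at $t_1$. By continuous dependence, this remains true for small $\gamma>0$. The inequalities persist after $t_1$, because $1/\omega$ solves (9) and $\dot{\hat\kappa}>0$ at $\hat\kappa=0$. So $\hat\kappa$ is bounded, and **C4** holds for large $T_f$. For a fixed window, $T_f\le T$ can also be arranged by moving the time origin.

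*A fixed window is not enough.* The identities $\mathcal H^\top\operatorname{adj}(\Phi)R=0$ and $\mathcal L_2^\top R=\mathcal M\mathcal L_2^\top$ give $\Omega^{-1}R=JZ^{-1}\mathcal L_2^\top$ at $\Phi=\Phi_\infty$. By (11),
$$\tilde\theta\simeq(\partial+1)^{-1}Z^{-1}\mathcal L_2^\top W.$$
Asymptotically, $\tilde\theta$ therefore contains only the frequencies $\nu\pm1$. Its second entry is the filtered moving average of $-2f(t)\sin t$. This entry does contain $\nu+1$, since $(\nu+1)T\notin2\pi\mathbb Z$. Consequently, $g=u^\top\tilde\theta$ contains the frequency $\nu+3$ with an amplitude $c_T>0$ independent of $\mu$. Equation (13) reads
$$\dot{\tilde x}=-(1+\mu)\tilde x+g-\delta,\qquad\tilde\delta=-\mu\tilde x-\delta. \tag{17}$$
The amplitude of that harmonic in $\tilde\delta$ is $\mu c_T/|1+\mu+i(\nu+3)|$. Averaging against $e^{-i(\nu+3)t}$ shows that this amplitude is at most $2\langle\tilde\delta\rangle$. Hence, for every fixed admissible $T$,
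$$\liminf_{\mu\to\infty}\langle\tilde\delta\rangle\ge c_T/2>0.$$

*The order $1/\mu$ is optimal.* For fixed $\mu$ and $T\to\infty$, (10) gives $\langle g\rangle\to0$. Then (17) yields
$$\langle\tilde x\rangle\to\frac1{|1+\mu+i\nu|},\qquad\langle\tilde\delta\rangle\to\frac{|1+i\nu|}{|1+\mu+i\nu|}.$$

## V. Conclusion

Under Assumptions 1–3 and conditions **C1**–**C4**, the ultimate state and perturbation errors of the observer of [10] are $O(\rho(T)+1/\mu)$. Besides the parametric bound, the proof needs only the shift (14) and one scalar differential inequality. The analysis of $\dot{\tilde x}$, the estimate of $\dot{\tilde\theta}$ and the hypothesis on $\dot G$ are all eliminated. Since Subsection III-B uses the estimator only through $\langle\tilde\theta\rangle$, it applies unchanged to any other law with a small ultimate parametric error.
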